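\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{\textbf{A Short Proof of Uniform Coverage\\ for VARs Identified with Sign Restrictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign restrictions identify the impulse responses of a structural vector autoregression only up to a set. Granziera, Moon, and Schorfheide (2018) construct confidence sets for these responses by inverting a moment selection test, and they prove that asymptotic coverage holds uniformly. This paper gives a short, self-contained proof of their theorem. It exhibits a non-random number that, with the required probability, lies between the test statistic and the critical value. Neither of the two has to converge, and no continuity or anti-concentration property of their distributions is used. The proof covers both weight matrices of the original procedure and adds no assumption. (JEL: C12, C32)
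\end{abstract}

\noindent KEY WORDS: Moment Inequalities, Moment Selection, Sign Restrictions, Structural VARs, Uniform Coverage.

\section{Introduction}

Following Faust (1998), Canova and De Nicol\'o (2002), and Uhlig (2005), many structural vector autoregressions (SVARs) are identified through the signs of selected impulse responses. Such restrictions deliver only bounds, and Bayesian credible sets then need not have frequentist coverage, even in large samples (Moon and Schorfheide, 2012). Granziera, Moon, and Schorfheide (2018), henceforth GMS, supply a frequentist procedure. They form a confidence set for the unit vector $q$ that defines the structural shock, using the moment selection test of Andrews and Soares (2010), and pass to impulse responses with the Bonferroni inequality. Their main result, Theorem~2, says that the plug-in estimator of the identified set for $q$ is consistent and that the confidence set is uniformly asymptotically valid. Their Theorem~3 transfers both conclusions to impulse responses.

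The difficult part is coverage. The number of non-trivial inequalities changes with $q$, and their variances can be arbitrarily small. GMS extract nested subsequences along which the parameters, the rank, two measures of slackness, and the standardized restriction matrix all converge. Three technical lemmas then replace the estimated weight matrix, show that the limiting restriction matrix has full rank, and establish convergence of a bound on the critical value. For the limit law of the statistic, its continuity near the relevant quantile, and the case in which nothing binds, they appeal to arguments in Andrews and Guggenberger (2009) and Andrews and Soares (2010).

Our aim is to prove the theorem without these steps. Three observations suffice. First, we measure the error of the covariance estimator on a multiplicative scale. A bound $\tau^{-2}\Lambda\le\hat\Lambda\le\tau^2\Lambda$ passes to the weight matrix with the same $\tau$ for every $q$, so the changing rank is harmless. Second, the simulated statistic is a squared distance to a cone. Factors of $\tau$ can therefore be moved onto the simulated Gaussian vector, where they raise the density by at most a power of $\tau$. Third, coverage requires only an upper bound for the statistic and a lower bound for the critical value. Both can be obtained at a fixed sample size. The resulting proof takes little more than a page (Appendix~\ref{app_main}). Apart from elementary facts about matrices and projections, it uses only Skorokhod's representation theorem.

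Several ingredients come from earlier work. We compare the selected inequalities with a non-random set of nearly binding ones. Chernozhukov, Chetverikov, and Kato (2019) do this for the maximum statistic, and Andrews and Soares (2010) and GMS use a limiting version of the same idea. Treating the statistic as a distance to a convex cone is classical; see Fang and Seo (2021) and their references. Almost sure representations are also a familiar tool in this literature, for instance in Cox and Shi (2023). Our consistency proof is a quantitative form of the perturbation with which GMS prove lower hemicontinuity, in the spirit of Robinson (1975). The Bonferroni step is that of GMS.

Other proofs of uniform validity treat different tests and need further machinery to handle an estimated critical value. Romano and Shaikh (2012), on whom Romano, Shaikh, and Wolf (2014) build, compare distribution functions uniformly, which takes a separate argument at atoms. Chernozhukov, Chetverikov, and Kato (2019) use anti-concentration and comparison theorems for Gaussian maxima. Fang and Seo (2021) impose conditions on quantiles to secure continuity. Cox and Shi (2023) pass to a limit experiment and must deal with a loss of rank there. In a related boundary problem, Fry (2026) adds a positive constant to the likelihood ratio critical value. Here the comparison of two normal densities in~(\ref{eq_density}) does this work, and the critical value is left unchanged.

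Section~\ref{sec_setup} describes the model and the procedure. Section~\ref{sec_large} states the theorems, numbered as in GMS. Section~\ref{sec_ext} records extensions, and Section~\ref{sec_concl} concludes. The Technical Appendix contains complete proofs.

A word on notation. For a positive definite matrix $W$, let $\|x\|_W=\sqrt{x'Wx}$. A norm without subscript is Euclidean. Vectors are ordered element by element, and symmetric matrices in the positive semidefinite sense. The $j$'th element of $Ax$ is $[Ax]_j$, and $\mathrm{dg}(\Sigma)$ is $\Sigma$ with its off-diagonal elements set to zero. The unit sphere in $\mathbb R^n$ is $\mathbb S^n$, $d_H$ is the Hausdorff distance, and $\Longrightarrow$ denotes convergence in distribution. The $\beta$ quantile of a random variable $U$ is the smallest $b$ with $P\{U\le b\}\ge\beta$. It satisfies $P\{U<b\}\le\beta$.

\section{General Setup and Illustrative Example}
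\label{sec_setup}

\subsection{Sign Restrictions and Identified Sets}

Consider a VAR in $n\ge2$ variables,
\[
y_t=A_1y_{t-1}+\ldots+A_py_{t-p}+u_t ,
\]
and let $\Sigma_{tr}$ be the Cholesky factor of the covariance matrix of $u_t$. The shock of interest has impact effect $\Sigma_{tr}q$ for some $q\in\mathbb S^n$. Responses are linear in $q$, so $r$ sign restrictions can be written as $\Phi_q'q\ge0$. The $n\times r$ matrix $\Phi_q$ depends only on the reduced form; its subscript is a label. The parameter of interest is $\theta=f(\Phi_\theta,q)\in\mathbb R^k$, where $\Phi_\theta$ is another reduced-form matrix. The identified sets are
\[
F^q(\phi_q)=\{q\in\mathbb S^n\mid\Phi_q'q\ge0\},\qquad
F^\theta(\phi)=\{f(\Phi_\theta,q)\mid q\in F^q(\phi_q)\}.
\]
Here $\phi_q\in\mathbb R^m$ lists the elements of $\Phi_q$ that are not identically zero, $\phi_\theta$ lists the unknown elements of $\Phi_\theta$, and $\phi=[\phi_q',\phi_\theta']'$.

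Write $\Phi_q'q=\tilde S(q)\phi_q$. Deleting the zero rows of $\tilde S(q)$ leaves a matrix $S(q)$ with $r(q)\le r$ rows. It has full row rank, because different rows involve different elements of $\phi_q$. A unit vector $q$ belongs to $F^q(\phi_q)$ if and only if $S(q)\phi_q\ge0$.

\subsection{The Confidence Set for $q$}

Let $\hat\phi_q$ be an estimator based on $T$ observations. Let $\hat\Lambda=\hat L\hat L'$ estimate its asymptotic covariance matrix $\Lambda$.\footnote{If $\hat\Lambda$ is singular, the procedure may be defined arbitrarily. The probability of this event vanishes under our assumptions.} Fix $q$, abbreviate $S=S(q)$, and put $\hat D=\mathrm{dg}(S\hat\Lambda S')$. The weight matrix is $\hat W=H(\hat\Lambda)^{-1}$, where either
\begin{equation}
H(\Lambda)=S\Lambda S'\qquad\mbox{or}\qquad H(\Lambda)=\mathrm{dg}(S\Lambda S').
\label{eq_H}
\end{equation}
GMS denote these two choices by $\hat B=\hat\Omega^{-1}$ and $\hat B=I$. The test statistic is
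\begin{equation}
G(q)=\min_{\mu\ge0}\;\big\|\sqrt T S\hat\phi_q-\mu\big\|^2_{\hat W}.
\label{eq_G}
\end{equation}
Given positive constants $\kappa_T\longrightarrow\infty$, the inequalities treated as binding are those in
\[
\hat J=\big\{j\;\big|\;[\sqrt TS\hat\phi_q]_j<\kappa_T\hat D_{jj}^{1/2}\big\}.
\]
For an index set $J$, define the closed convex cone $K(J)=\{v\in\mathbb R^{r(q)}\mid v_j\ge0\mbox{ for all }j\in J\}$. The critical value $c^\alpha(q)$ is the $1-\alpha$ quantile, conditional on the data, of
\begin{equation}
\mathcal G(q)=\min_{v\in K(\hat J)}\;\big\|S\hat LZ-v\big\|^2_{\hat W},
\label{eq_calG}
\end{equation}
where $Z\sim N(0,I_m)$ is independent of the data. If $r(q)=0$, then $G(q)=c^\alpha(q)=0$. The confidence set is
\begin{equation}
CS^q=\{q\in\mathbb S^n\mid G(q)\le c^\alpha(q)\}.
\label{eq_csq}
\end{equation}

GMS give two formulas for the simulated statistic. Their proof works with~(\ref{eq_calG}). Their Section~3.2 deletes the rows and columns of the weight matrix outside $\hat J$, which amounts to adding the constraints $v_j=[S\hat LZ]_j$, $j\notin\hat J$, in~(\ref{eq_calG}). Adding constraints cannot lower the critical value, so our coverage results hold for both versions.

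\subsection{The Bonferroni Set for $\theta$}

Let $\alpha=\alpha_1+\alpha_2$ with $\alpha_1,\alpha_2>0$. Compute $CS^q$ at level $1-\alpha_1$, and let $CS^\theta_q$ be a $1-\alpha_2$ confidence set for $\theta$ that treats $q$ as known, such as a Wald interval. Then
\begin{equation}
CS^\theta=\bigcup_{q\in CS^q}CS^\theta_q .
\label{eq_csth}
\end{equation}

\subsection{Rank Reductions in a Bivariate VAR(0)}

In the leading example of GMS, two impact responses are restricted to be non-negative, and
\[
\phi_q=\big[\Sigma^{tr}_{11},\Sigma^{tr}_{21},\Sigma^{tr}_{22}\big]',\qquad
\tilde S(q)=\begin{bmatrix}q_1&0&0\\0&q_1&q_2\end{bmatrix}.
\]
With the diagonal weight matrix, the first inequality receives weight $1/(q_1^2\hat\Lambda_{11})$. The difference between this weight and its population value is unbounded as $q_1\longrightarrow0$, and at $q_1=0$ the inequality disappears. The ratio of the two weights, however, is $\Lambda_{11}/\hat\Lambda_{11}$ for every $q_1\neq0$. This is why we work with ratios.

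\section{Large Sample Analysis}
\label{sec_large}

The distribution of the data is $P_\rho$, where the possibly infinite-dimensional parameter $\rho\in\mathcal R$ determines $\phi$ and $\Lambda$. Limits along a sequence $\{\rho_T\}$ are taken under $P_{\rho_T}$.

\subsection{Asymptotic Inference for $q$}

\begin{assumption}\label{a_all}
$\mathcal R$ is a compact metric space, and:
\begin{itemize}\itemsep0pt
\item[(i)] For no $\rho\in\mathcal R$ is there a vector $\lambda\ge0$, $\lambda\ne0$, with $\Phi_q\lambda=0$.
\item[(ii)] $\phi_q(\rho)$ is continuous.
\item[(iii)] Along every sequence in $\mathcal R$, $\sqrt T L(\rho_T)^{-1}\big(\hat\phi_q-\phi_q(\rho_T)\big)\Longrightarrow N(0,I_m)$, where $L(\rho)L(\rho)'=\Lambda(\rho)$.
\item[(iv)] $\Lambda(\rho)$ is continuous and bounded below by a fixed positive definite matrix.
\item[(v)] Along every convergent sequence in $\mathcal R$, $\|\hat\Lambda-\Lambda(\rho_T)\|\pto0$.
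\end{itemize}
\end{assumption}

These conditions are implied by Assumption~1 of GMS, who also require differentiability in~(ii) and impose (i) and (ii) on a neighborhood of $\mathcal R$. Because $\mathcal R$ is compact, (v) holds along every sequence.\footnote{Otherwise $P_{\rho_T}\{\|\hat\Lambda-\Lambda(\rho_T)\|>\epsilon\}>\epsilon$ for some $\epsilon>0$ along a convergent subsequence. Replacing all other $\rho_T$ by the limit of that subsequence contradicts~(v).} The first theorem concerns identification. The second is the main result.

\begin{theorem}\label{t_id}
For any $\Phi_q$ that satisfies the condition in Assumption~\ref{a_all}(i), the set $F^q(\phi_q)$ is non-empty and is not a singleton.
\end{theorem}

\begin{theorem}\label{t_q}
Let Assumption~\ref{a_all} hold.
(i) Along every sequence in $\mathcal R$,
\[
d_H\big(F^q(\hat\phi_q),F^q(\phi_q(\rho_T))\big)=O_p(T^{-1/2}).
\]
In particular, the plug-in estimator is consistent.
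(ii) For $0<\alpha<1/2$ and either weight matrix in~(\ref{eq_H}), the set~(\ref{eq_csq}) satisfies
\[
\liminf_{T\to\infty}\;\inf_{\rho\in\mathcal R}\;\inf_{q\in F^q(\phi_q(\rho))}\;P_\rho\{q\in CS^q\}\ge1-\alpha .
\]
\end{theorem}

\subsection{Asymptotic Inference for $\theta$}

The second stage is governed by Assumption~2 of GMS.

\begin{assumption}\label{a_th}
(i) The function $f$ is continuous. (ii) The conditional confidence sets satisfy
\[
\liminf_{T\to\infty}\;\inf_{\rho\in\mathcal R}\;\inf_{q\in F^q(\phi_q(\rho))}\;P_\rho\big\{f(\Phi_\theta(\rho),q)\in CS^\theta_q\big\}\ge1-\alpha_2 .
\]
\end{assumption}

\begin{theorem}\label{t_th}
Let Assumption~\ref{a_all} hold.
(i) Fix $\rho\in\mathcal R$. If Assumption~\ref{a_th}(i) holds and $\hat\phi_\theta\pto\phi_\theta$, then $d_H\big(F^\theta(\hat\phi),F^\theta(\phi)\big)\pto0$.
(ii) If Assumption~\ref{a_th}(ii) holds and $0<\alpha<1/2$, then the set~(\ref{eq_csth}) satisfies
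\[
\liminf_{T\to\infty}\;\inf_{\rho\in\mathcal R}\;\inf_{\theta\in F^\theta(\phi(\rho))}\;P_\rho\{\theta\in CS^\theta\}\ge1-\alpha .
\]
\end{theorem}

GMS do not list continuity of $f$ in their statement of part~(i), but they invoke it in their proof. We make it explicit.

\section{Extensions}
\label{sec_ext}

The proof of Theorem~\ref{t_q}(ii) uses only compactness and Assumption~\ref{a_all}(iii)--(v), and it applies in three further situations. GMS mention the first two without proof. Steps refer to Appendix~\ref{app_main}.

\medskip
\noindent{\bf Several Shocks.} The proof never uses the way in which $S$ depends on $q$. Thus $q$ may be replaced by an orthogonal matrix or by any other index. Full row rank of $S$ serves only to make $H(\Lambda)$ invertible. With the diagonal weight matrix it is enough that the rows are non-zero.

\medskip
\noindent{\bf Equality Restrictions.} Suppose that some rows of $S$ represent equalities. Constrain the corresponding elements of $\mu$ in~(\ref{eq_G}), and of $v$ in every cone $K(\cdot)$, to be zero. These rows have $h_j=v_j=0$ in Step~2, so $h+v$ remains feasible. The other steps are unchanged.

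\medskip
\noindent{\bf Other Nominal Levels.} Theorem~\ref{t_q}(ii) holds for all $0<\alpha<1$. Steps~1 to~3 are valid for any $0<\beta<1-\alpha$. In place of Step~4 one can use a theorem of Ranga Rao (1962): if $Y_T\Longrightarrow Z\sim N(0,I_m)$, then $P\{Y_T\in C\}-P\{Z\in C\}\longrightarrow0$ uniformly over convex Borel sets $C$. Since the set $\{y\mid g(y)\le b\}$ is convex, this gives $P\{g(Y_T)\le\tau b\}\ge\beta-o(1)$.

\section{Conclusion}
\label{sec_concl}

The confidence sets of GMS can be justified without deriving the limit of the statistic or of the critical value. Asymptotic arguments are needed only for $\hat\phi_q$ and $\hat\Lambda$, which do not involve $q$. Every step that involves $q$ is an inequality whose constants do not depend on it. This is the reason that coverage is uniform, including near the points at which an inequality vanishes.

\section*{References}

\begin{description}\itemsep0pt
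\item Andrews, D.~W.~K., and P.~Guggenberger (2009): ``Validity of Subsampling and `Plug-in Asymptotic' Inference for Parameters Defined by Moment Inequalities,'' {\em Econometric Theory}, 25, 669--709.
\item Andrews, D.~W.~K., and G.~Soares (2010): ``Inference for Parameters Defined by Moment Inequalities Using Generalized Moment Selection,'' {\em Econometrica}, 78, 119--157, and Supplement.
\item Billingsley, P. (1999): {\em Convergence of Probability Measures}, 2nd edition, Wiley, New York.
\item Canova, F., and G.~De Nicol\'o (2002): ``Monetary Disturbances Matter for Business Fluctuations in the G-7,'' {\em Journal of Monetary Economics}, 49, 1131--1159.
\item Chernozhukov, V., D.~Chetverikov, and K.~Kato (2019): ``Inference on Causal and Structural Parameters Using Many Moment Inequalities,'' {\em Review of Economic Studies}, 86, 1867--1900.
\item Cox, G., and X.~Shi (2023): ``Simple Adaptive Size-Exact Testing for Full-Vector and Subvector Inference in Moment Inequality Models,'' {\em Review of Economic Studies}, 90, 201--228.
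\item Fang, Z., and J.~Seo (2021): ``A Projection Framework for Testing Shape Restrictions That Form Convex Cones,'' {\em Econometrica}, 89, 2439--2458.
\item Faust, J. (1998): ``The Robustness of Identified VAR Conclusions about Money,'' {\em Carnegie-Rochester Conference Series on Public Policy}, 49, 207--244.
\item Fry, J. (2026): ``Uniformly Valid Inference Under Interactive and High-Dimensional Constraints,'' arXiv:2608.22002.
\item Granziera, E., H.~R.~Moon, and F.~Schorfheide (2018): ``Inference for VARs Identified with Sign Restrictions,'' {\em Quantitative Economics}, 9, 1087--1121, and Supplement. Numbering refers to arXiv:1709.10196.
\item Moon, H.~R., and F.~Schorfheide (2012): ``Bayesian and Frequentist Inference in Partially Identified Models,'' {\em Econometrica}, 80, 755--782.
\item Ranga Rao, R. (1962): ``Relations between Weak and Uniform Convergence of Measures with Applications,'' {\em Annals of Mathematical Statistics}, 33, 659--680.
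\item Robinson, S.~M. (1975): ``An Application of Error Bounds for Convex Programming in a Linear Space,'' {\em SIAM Journal on Control}, 13, 271--273.
\item Romano, J.~P., and A.~M.~Shaikh (2012): ``On the Uniform Asymptotic Validity of Subsampling and the Bootstrap,'' {\em Annals of Statistics}, 40, 2798--2822.
\item Romano, J.~P., A.~M.~Shaikh, and M.~Wolf (2014): ``A Practical Two-Step Method for Testing Moment Inequalities,'' {\em Econometrica}, 82, 1979--2002.
\item Uhlig, H. (2005): ``What Are the Effects of Monetary Policy on Output? Results from an Agnostic Identification Procedure,'' {\em Journal of Monetary Economics}, 52, 381--419.
\end{description}

\clearpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\Large\bf Technical Appendix}
\end{center}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{t_id}}

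Let $\Phi_1,\ldots,\Phi_r$ be the columns of $\Phi_q$, and let $a$ be the point of their convex hull closest to the origin. By assumption, $\eta=\|a\|>0$. Moving from $a$ toward $\Phi_j$ cannot reduce the norm, so $(\Phi_j-a)'a\ge0$. Hence the unit vector $x=a/\eta$ satisfies
\begin{equation}
\Phi_j'x\ge\eta,\qquad j=1,\ldots,r.
\label{eq_slater}
\end{equation}
Thus $F^q(\phi_q)$ contains a neighborhood of $x$ in $\mathbb S^n$. $\Box$

\subsection{Proof of Theorem~\ref{t_q}, Part (i)}

Suppose that $\epsilon=\|\hat\phi_q-\phi_q\|<\eta/2$, and let $t=2\epsilon/\eta<1$. By~(\ref{eq_slater}), all elements of $\Phi_q'x$ and of $\hat\Phi_q'x$ are at least $\eta/2$. In particular, $F^q(\phi_q)$ and $F^q(\hat\phi_q)$ are non-empty. Take $q$ in either set and put $w=q+tx\ne0$. At $w$, each linear form that defines the other set is at least $-\epsilon+t\eta/2=0$. So $w/\|w\|$ belongs to the other set, and its distance from $q$ is at most $\big|1-\|w\|\big|+t\le2t$. Therefore
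\[
d_H\big(F^q(\hat\phi_q),F^q(\phi_q)\big)\le4\epsilon/\eta .
\]
The function $\|\Phi_q(\rho)\lambda\|$ is continuous and positive on the compact product of $\mathcal R$ and the unit simplex, so $\eta$ is bounded away from zero on $\mathcal R$. Since $\Lambda(\rho)$ is bounded on $\mathcal R$, Assumption~\ref{a_all}(iii) gives $\epsilon=O_p(T^{-1/2})$. $\Box$

\subsection{Proof of Theorem~\ref{t_q}, Part (ii)}
\label{app_main}

Fix $\beta\in(1/2,1-\alpha)$, and choose $\tau\in(1,2)$ such that $\tau^{4m}\beta<1-\alpha$. Since $\beta$ can be taken arbitrarily close to $1-\alpha$, it suffices to show that
\[
\liminf_{T\to\infty}\;P_{\rho_T}\{q_T\in CS^q\}\ge\beta
\]
for all sequences $\rho_T\in\mathcal R$ and $q_T\in F^q(\phi_q(\rho_T))$. Coverage is certain when $r(q_T)=0$, so we may assume $r(q_T)\ge1$. We suppress the arguments $\rho_T$ and $q_T$.

\medskip
\noindent{\bf Step 1: Normalization.} Multiplying a row of $S$ by a positive constant leaves $G$, $\hat J$, and $\mathcal G$ unchanged. We may therefore assume that $S\Lambda S'$ has unit diagonal. Put
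\[
A=SL,\qquad W=H(\Lambda)^{-1},\qquad h=\sqrt TS\phi_q\ge0,\qquad Y_T=\sqrt TL^{-1}(\hat\phi_q-\phi_q),
\]
so that $\sqrt TS\hat\phi_q=h+AY_T$, and $W$ is either $(AA')^{-1}$ or $I$. For all $x$ and $y$,
\begin{equation}
|x_j|\le\|x\|_W\qquad\mbox{and}\qquad\|Ay\|_W\le\sqrt r\,\|y\| .
\label{eq_norms}
\end{equation}
The first bound is the Cauchy--Schwarz inequality with $[W^{-1}]_{jj}=1$. The second holds because $\mathrm{tr}(A'WA)=r(q_T)\le r$. Define the non-random objects
\[
J=\{j\mid h_j\le\kappa_T/4\},\qquad
g(y)=\min_{v\in K(J)}\|Ay-v\|_W,\qquad
b=\beta\mbox{ quantile of }g(Z),
\]
where $Z\sim N(0,I_m)$. They may vary with $T$. The function $g$ is positively homogeneous and, by~(\ref{eq_norms}), Lipschitz with constant $\sqrt r$.

Let $E$ be the event that $\tau^{-2}\Lambda\le\hat\Lambda\le\tau^2\Lambda$ and $\sqrt r\,\|Y_T\|\le\kappa_T/4$. Assumption~\ref{a_all}(iii)--(v) and $\kappa_T\longrightarrow\infty$ imply $P(E)\longrightarrow1$. The map $H$ is linear and preserves the matrix order, and inversion reverses that order. Hence, on $E$,
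\begin{equation}
\tau^{-1}\|x\|_W\le\|x\|_{\hat W}\le\tau\|x\|_W\qquad\mbox{and}\qquad\hat D_{jj}^{1/2}\ge\tau^{-1}>1/2 .
\label{eq_sandwich}
\end{equation}

\medskip
\noindent{\bf Step 2: On $E$, the statistic satisfies $\sqrt G\le\tau g(Y_T)$.} Let $v$ attain the minimum in $g(Y_T)$. Projection onto a closed convex cone does not increase the norm, so
\[
|v_j|\le\|v\|_W\le\|AY_T\|_W\le\kappa_T/4 .
\]
Thus $h_j+v_j\ge0$ for $j\notin J$. The same holds for $j\in J$, where both terms are non-negative. Choosing $\mu=h+v$ in~(\ref{eq_G}) and using~(\ref{eq_sandwich}) gives $\sqrt G\le\|AY_T-v\|_{\hat W}\le\tau g(Y_T)$.

\medskip
\noindent{\bf Step 3: On $E$, the critical value satisfies $\sqrt{c^\alpha}\ge\tau^2b$.} If $j\in J$, then $h_j+[AY_T]_j\le\kappa_T/2<\kappa_T\hat D_{jj}^{1/2}$. Hence $J\subseteq\hat J$ and $K(\hat J)\subseteq K(J)$. Write $S\hat LZ=\tau^3AX$, where $X=\tau^{-3}L^{-1}\hat LZ$. By~(\ref{eq_sandwich}) and homogeneity,
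\[
\sqrt{\mathcal G}\ge\tau^{-1}g(\tau^3X)=\tau^2g(X).
\]
Given the data, $X\sim N(0,\Gamma)$ with $\Gamma=\tau^{-6}L^{-1}\hat\Lambda(L^{-1})'$, and $\tau^{-8}I\le\Gamma\le I$ on $E$. Consequently,
\begin{equation}
(\det\Gamma)^{-1/2}\,e^{-x'\Gamma^{-1}x/2}\le\tau^{4m}e^{-x'x/2}\qquad\mbox{for all }x.
\label{eq_density}
\end{equation}
That is, the conditional density of $X$ is at most $\tau^{4m}$ times the density of $Z$. It follows that
\[
P\big\{\sqrt{\mathcal G}<\tau^2b\;\big|\;\mbox{data}\big\}
\le P\{g(X)<b\mid\mbox{data}\}
\le\tau^{4m}P\{g(Z)<b\}\le\tau^{4m}\beta<1-\alpha .
\]
So the $1-\alpha$ quantile of $\sqrt{\mathcal G}$ is at least $\tau^2b$.

\medskip
\noindent{\bf Step 4: The coverage probability.} By Steps~2 and~3, $\sqrt G\le\tau^2b\le\sqrt{c^\alpha}$ whenever $E$ occurs and $g(Y_T)\le\tau b$. It remains to show that $P\{g(Y_T)\le\tau b\}\ge\beta-o(1)$.

If $J$ is empty, then $g\equiv0$ and this probability is one. Otherwise, take $j\in J$. By~(\ref{eq_norms}), $g(Z)\ge-[AZ]_j$, which is standard normal. Hence $b\ge z$, where $z>0$ is the $\beta$ quantile of $N(0,1)$. Since $Y_T\Longrightarrow N(0,I_m)$, Skorokhod's theorem (Billingsley, 1999, Theorem~6.7) provides, on one probability space, vectors $Y_T^*$ distributed as $Y_T$ that converge almost surely to some $Z^*\sim N(0,I_m)$. Because $g(Y_T^*)\le g(Z^*)+\sqrt r\,\|Y_T^*-Z^*\|$ and $b+(\tau-1)z\le\tau b$,
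\[
P\{g(Y_T)\le\tau b\}\ge P\{g(Z^*)\le b\}-P\big\{\sqrt r\,\|Y_T^*-Z^*\|>(\tau-1)z\big\}\ge\beta-o(1).\quad\Box
\]

\subsection{Proof of Theorem~\ref{t_th}, Part (i)}

Let $\omega(\delta)$ be the supremum of $\|f(\Psi,\tilde q)-f(\Phi_\theta,q)\|$ over $\|\Psi-\Phi_\theta\|\le\delta$ and unit vectors with $\|\tilde q-q\|\le\delta$. Continuity of $f$ and compactness of $\mathbb S^n$ imply $\omega(\delta)\longrightarrow0$ as $\delta\downarrow0$. Pairing each point of $F^q(\hat\phi_q)$ with a closest point of $F^q(\phi_q)$, and conversely, gives
\[
d_H\big(F^\theta(\hat\phi),F^\theta(\phi)\big)\le\omega\Big(\|\hat\Phi_\theta-\Phi_\theta\|+d_H\big(F^q(\hat\phi_q),F^q(\phi_q)\big)\Big)
\]
whenever $F^q(\hat\phi_q)$ is non-empty. By Theorem~\ref{t_q}(i) and its proof, this event has probability tending to one, and the argument of $\omega$ is $o_p(1)$. $\Box$

\subsection{Proof of Theorem~\ref{t_th}, Part (ii)}

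Any $\theta\in F^\theta(\phi(\rho))$ equals $f(\Phi_\theta(\rho),q)$ for some $q\in F^q(\phi_q(\rho))$. By~(\ref{eq_csth}),
\[
P_\rho\{\theta\notin CS^\theta\}\le P_\rho\{q\notin CS^q\}+P_\rho\{\theta\notin CS^\theta_q\}.
\]
Theorem~\ref{t_q}(ii) and Assumption~\ref{a_th}(ii) bound the right-hand side by $\alpha_1+\alpha_2+o(1)$, uniformly in $\rho$ and $q$. $\Box$

\end{document}
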